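# A Nearly Optimal Local Bound for the VC Dimension of Straight Line Programs with Pfaffian Instructions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the Vapnik-Chervonenkis dimension of straight line programs with $n$ inputs and $L$ non-scalar instructions, built from arithmetic operations, sign tests and a fixed set of Pfaffian operators. The known upper bounds are at least quadratic in the number of parameters, and so at least quartic in $L$. We prove that when the operators are restricted to a sufficiently small neighbourhood of any given point, the dimension is $O(L^2(L+n)\log(L+n))$. We also prove a lower bound that matches it up to the logarithm. Constants, inputs and the number of additions are unrestricted. More generally, the quadratic term is charged only to those Pfaffian instructions whose arguments are not localized. The main tool is a singly exponential local Bézout inequality. The neighbourhood depends on $L$ and $n$, and the problem without localization remains open.

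*Keywords:* straight line program, Pfaffian operator, VC dimension, Euler characteristic

## 1. Introduction

Symbolic regression looks for a formula that explains a finite set of examples. To keep the formula from fitting noise, one penalizes the capacity of the family it comes from, usually measured by the Vapnik-Chervonenkis dimension (VCD). Montaña et al. (2016) developed this approach for Genetic Programming with straight line programs (SLPs) whose transcendental instructions come from a Pfaffian chain. Their main theorem bounds the VCD in terms of the number $L$ of non-scalar instructions. For fixed operators, $n$ variables and $p$ constants, the stated bound is $O(L^2(L+n+p)^2)$.

For algebraic programs, the VCD is at most proportional to the number of parameters times the running time (Goldberg and Jerrum (1995)). For Pfaffian programs, the bound of Karpinski and Macintyre (1997) is the square of this product. Later versions, such as those of Montaña and Pardo (2009) and Balcan et al. (2024), keep the square. It comes from the factor $2^{\rho(\rho-1)/2}$ in the bound of Khovanskii (1991) for the number of solutions of a system with a chain of order $\rho$. A singly exponential factor is believed possible; see Bickerton et al. (2026).

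The proof in Montaña et al. (2016) counts one copy of the chain per sample point, whereas $L$ instructions with different arguments require $L$ copies. As far as we can see, that argument therefore yields only $O(L^4(L+n+p)^2)$, the bound of Karpinski and Macintyre. We compare with both forms.

Our main result, Theorem 1, removes the square for every Pfaffian instruction whose argument stays close to a prescribed value. That value may depend arbitrarily on the input. In particular, for fixed operators on a small enough domain, the situation is as follows.

| Result | VCD |
|---|---|
| Karpinski and Macintyre (1997) | $O(L^4(L+n)^2)$ |
| Stated in Montaña et al. (2016) | $O(L^2(L+n+p)^2)$ |
| Corollary 1 below | $O(L^2(L+n)\log(L+n))$ |
| Theorem 2 below | $\Omega(L^2(L+n))$ |

The improvement is local. The admissible radius depends on the operators, on $L$ and on $n$, and we give no estimate for it. When no instruction is localized, Theorem 1 returns the first line of the table and does not improve it.

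Earlier local estimates do not give this result. The local bound of Gabrielov (1995) retains Khovanskii's factor. Gabrielov (1999) is singly exponential but treats one unknown. Gabrielov and Khovanskii (1998) require the limiting solution to be isolated. Binyamini and Novikov (2015) remove this requirement for deformations of bounded degree, with a doubly exponential bound. We need a singly exponential bound that is uniform over all coefficients, and we prove one for real solutions.

The idea of counting zeros through Euler characteristics of sets defined by successive Lie derivatives is due to Gabrielov (1999), and was developed by Gabrielov and Khovanskii (1998). Our count of the trajectories that stay in a shrinking region is in the spirit of the retract principle of Ważewski (1947) and the index formula of Pugh (1968). The new step is to use the deformation parameter as time, so that all leaves but one contribute zero.

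Section 2 defines the families of programs. Section 3 collects the known results that we use. Section 4 proves the local Bézout inequality, and Section 5 derives the main theorem. Section 6 gives the lower bound, and Section 7 concludes.

## 2. Straight Line Programs

Let $f=(f_1,\dots,f_q)$ be analytic functions on an open set $U\subset\mathbb R^A$. Put
$$F=\{+,-,*,/,\mathrm{sign}\}\cup\{f_1,\dots,f_q\},$$
where $\mathrm{sign}(y)$ is $1$ for $y>0$ and $0$ otherwise. An SLP $\Gamma$ is a finite sequence of instructions. Each applies a member of $F$ to the variables $x_1,\dots,x_n$, to real constants or to earlier results. Instructions other than $+$ and $-$ are *non-scalar*.

The *concept* of $\Gamma$ is the set of $x\in\mathbb R^n$ at which all instructions are defined and the last result is positive. The VCD of a class of concepts is the largest size of a set on which they cut out all subsets.

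**Definition 1.** Let $\Lambda\subset U$ be compact, and let $r>0$ be smaller than the distance from $\Lambda$ to the complement of $U$. A *guide* is a sequence $g=(g_1,\dots,g_L)$ of arbitrary maps $g_i:\mathbb R^n\to\Lambda$. If the $i$-th non-scalar instruction of a program applies some $f_j$, it may be declared *guided*. It is then defined only when its argument $a\in\mathbb R^A$ satisfies $|a-g_i(x)|<r$.

We denote by $\mathcal C_{L,K}(g,r)$ the class of concepts of all programs with at most $L$ non-scalar instructions, of which at most $K$ are unguided applications of the $f_j$.

The class of Montaña et al. (2016) is contained in $\mathcal C_{L,L}(g,r)$. The next lemma is a variant of their universal program.

**Lemma 1.** *Let $\bar A=\max\{A,2\}$ and*
$$N=(\bar AL+1)(L+n+1).\tag{1}$$
*Every concept in $\mathcal C_{L,K}(g,r)$ is obtained from one of at most $(2q+3)^L$ program shapes by choosing a parameter $w\in\mathbb R^N$. A shape has $L$ non-scalar instructions. Their arguments and the output are affine forms in $x$ and in the earlier non-scalar results, with coordinates of $w$ as coefficients.*

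*Proof.* Append unused products until there are exactly $L$ non-scalar instructions, and substitute away all additions and subtractions. This leaves at most $\bar AL+1$ affine forms with at most $L+n+1$ coefficients each. The constants are absorbed in the constant terms. Each remaining instruction is a product, a quotient, a sign, or a guided or unguided $f_j$. ∎

## 3. Pfaffian Functions and Euler Characteristic

**Definition 2.** The functions $f_1,\dots,f_q$ form a *Pfaffian chain* of order $q\ge1$ and degree $D\ge1$ if $y=f(a)$ solves a system
$$\frac{\partial y_i}{\partial a_j}=P_{ij}(a,y_1,\dots,y_i),\qquad 1\le i\le q,\quad 1\le j\le A,\tag{2}$$
where the $P_{ij}$ are real polynomials of degree at most $D$.

We fix such a chain. "Definable" refers to the Pfaffian closure of the real field with restricted analytic functions. This structure is o-minimal and contains every Pfaffian chain defined on a whole Euclidean space (Speissegger (1999)).

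We use the following standard facts (van den Dries (1998)). Definable choice holds. Definable sets have finitely many connected components, and definable maps do not raise dimension. A definable function on $(0,t_0)$ is of any prescribed class $C^\kappa$ once $t_0$ is decreased, and it has a limit at $0$ if it is bounded. Finally, definable sets have an Euler characteristic $\chi$ with these properties:

- It is additive, invariant under definable bijections, and equal to $(-1)^d$ on an open $d$-cube. Thus open intervals have $\chi=-1$ and half-open intervals have $\chi=0$.
- In a definable family, $\chi$ is a definable function of the parameter, with finitely many values.
- If all fibres of a definable map $Y\to V$ have characteristic $c$, then $\chi(Y)=c\,\chi(V)$.
- For a compact set, $\chi$ is the alternating sum of the Betti numbers.

We also need two quantitative results.

**Fact 1** (Zell (1999); see also Gabrielov and Vorobjov (2004)). *Let a compact set $S\subset\mathbb R^\ell$ be defined by at most two non-strict inequalities. Suppose they are polynomial of degree at most $d'$ in the coordinates and in a Pfaffian chain on $\mathbb R^\ell$ of order $\rho\ge0$ and degree $D$. Then the sum of the Betti numbers of $S$, and hence $|\chi(S)|$, is at most*
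$$2^{\rho(\rho-1)/2}\,\bigl(C_0\,\ell\,(d'+D)\bigr)^{\ell+\rho},$$
*where $C_0$ is an absolute constant.*

For $\rho=0$ this is the classical bound of Oleinik, Petrovskii, Thom and Milnor. Only that case is needed when $K=0$.

**Fact 2** (Gabrielov and Khovanskii (1998), Theorem 4; restated in Binyamini and Novikov (2015), Theorem 3). *The union of the graphs of all local holomorphic solutions of (2) is an algebraic subset of $\mathbb C^{A+q}$, defined by polynomials of degree at most*
$$\tfrac12(q+1)(D-1)\bigl[2D(A+q+2)-2q-2\bigr]^{2q+2}+D(A+2)-1 .$$

Let $Z$ be the set of real points of this union, and let $\Delta\ge1$ bound the degrees of real equations defining $Z$. For unary operators, or whenever (2) is completely integrable, $Z$ is the whole space and we take $\Delta=1$. In all cases we may take $\log\Delta=O(q\log(D(A+q)))$.

**Lemma 2.** *For $c\in U$ there are open balls $U'\subset U$ around $c$ and $V\subset\mathbb R^q$ around $0$, and a definable analytic map $\Psi:U'\times V\to\mathbb R^q$, such that:*

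1. *$(a,v)\mapsto(a,\Psi(a,v))$ is a diffeomorphism onto a neighbourhood $Q$ of $(c,f(c))$;*
2. *$\Psi(\cdot,0)=f$;*
3. *if the graph of $\Psi(\cdot,v)$ meets $Z$, then it lies in $Z$ and $\Psi(\cdot,v)$ solves (2).*

*Proof.* Let $\Xi_j=\partial/\partial a_j+\sum_iP_{ij}\,\partial/\partial y_i$. Start at $(c,f(c)+v)$ and follow $\Xi_1,\dots,\Xi_A$ in turn, for times $a_1-c_1,\dots,a_A-c_A$. Call the endpoint $(a,\Psi(a,v))$. On small balls $\Psi$ is a restricted analytic map. Since $\Psi(c,v)=f(c)+v$, the first claim holds. The second holds because the $\Xi_j$ are tangent to the graph of $f$.

A trajectory of $\Xi_j$ that meets $Z$ runs for a while inside the graph of a local solution. By analyticity it lies entirely in $Z$. Hence, if the graph of $\Psi(\cdot,v)$ meets $Z$, then $(c,f(c)+v)\in Z$ and the whole graph lies in $Z$. Near $c$, the function $\Psi(\cdot,v)$ agrees with the local solution through that point. So it solves (2) on $U'$ by the identity theorem. ∎

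## 4. A Local Bézout Inequality

Let $z\in\mathbb R^k$. In this section $a_1,\dots,a_s,b_1,\dots,b_e$ denote disjoint blocks of $A$ coordinates of $z$. A *system of format* $(k,s,e,d)$ is
$$E_i\bigl(z,f(a_1),\dots,f(a_s),f(b_1),\dots,f(b_e)\bigr)=0,\qquad 1\le i\le k,\tag{3}$$
where the $E_i$ are real polynomials of degree at most $d$, with $d\ge1$. If $e>0$ we assume $U=\mathbb R^A$. A solution is *nondegenerate* if the Jacobian determinant with respect to $z$ is nonzero there.

**Proposition 1.** *For every compact $\Lambda\subset U$ and every format there is $r>0$ with the following property. For every system (3) of that format and all $c_1,\dots,c_s\in\Lambda$, the number of nondegenerate solutions satisfying $|a_j-c_j|<r$ for all $j$ is at most*
$$B=2^{(eq)^2/2}\,(2hdD\Delta)^{Ch},\qquad h=k+(s+e)q,$$
*where $C$ is an absolute constant.*

*Proof.* Suppose that no $r$ works, and put $M=\lfloor B\rfloor+1$. The constant $C$ is fixed in Step 4. Let $\ell=k+sq$ and $\kappa=\ell+1$.

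*Step 1: a family of counterexamples.* Enlarge $\Lambda$ to a finite union of closed balls in $U$, so that $f$ is definable near $\Lambda$. For every small $t>0$ there are a system, centres $c_j(t)\in\Lambda$, and $M$ distinct nondegenerate solutions with $|a_j-c_j(t)|<t$.

By definable choice, the coefficients, centres and solutions can be taken to be definable $C^{\kappa+1}$ functions of $t\in(0,t_0)$, with $t_0<1$. We shall decrease $t_0$ finitely many times. Let $c_j^*=\lim_{t\to0}c_j(t)$, and let $\Psi_j$ and $Q_j$ be given by Lemma 2 at $c_j^*$.

Introduce variables $y_j\in\mathbb R^q$ and write $\zeta=(z,y_1,\dots,y_s)\in\mathbb R^\ell$. Let $E(\zeta,t)$ be the left side of (3) with each $f(a_j)$ replaced by $y_j$. The terms $f(b_j)$ are kept. Setting $y_j=f(a_j)$ lifts our solutions to curves $\zeta_1(t),\dots,\zeta_M(t)$.

If $z_l$ is the $\lambda$-th coordinate of a block $a_j$, put
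$$\partial_l=\frac{\partial}{\partial z_l}+\sum_{i=1}^qP_{i\lambda}(a_j,y_j)\frac{\partial}{\partial y_{j,i}} .$$
Otherwise put $\partial_l=\partial/\partial z_l$. Let $J=\det(\partial_lE_i)$. On the $M$ curves, $J$ is the Jacobian of (3) and so is nonzero. On $\{J\ne0\}$ there is a unique vector field
$$\xi=\frac{\partial}{\partial t}+\sum_{l=1}^k\xi_l\,\partial_l\qquad\text{with}\qquad \xi E=0 .$$

*Step 2: a shrinking region.* Define
$$\delta(\zeta)=\sum_{j=1}^s\bigl(|a_j-c_j^*|^2+|y_j-f(c_j^*)|^2\bigr),$$
$$\frac1{\alpha(t)}=4\max_\mu\bigl(|\zeta_\mu(t)|^2+J(\zeta_\mu(t),t)^{-2}\bigr),\qquad \beta(t)=4\Bigl(t+\max_\mu\delta(\zeta_\mu(t))\Bigr).$$
We may assume that $\alpha$ and $\beta$ are $C^{\kappa+1}$. Note that $\beta(t)\to0$ as $t\to0$. On $\{J\neq0\}$ put
$$\psi=\alpha\,(|\zeta|^2+J^{-2})+\delta/\beta .$$
Then $\psi\le1/2$ on the $M$ curves.

For each $(\zeta,t)$ with $J\ne0$, exactly one univariate polynomial $\gamma$ of degree at most $\kappa$ satisfies $\gamma^{(j)}(t)=(\xi^j\psi)(\zeta,t)$ for $0\le j\le\kappa$. These polynomials form a definable set of dimension at most $\ell+1=\kappa$ in a space of dimension $\kappa+1$. Choose $\gamma$ outside this set, so close to the constant $1$ that $1/2<\gamma<2$ on $[0,1]$. Then the functions
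$$\varphi_j=\xi^j\bigl(\gamma(t)-\psi\bigr),\qquad 0\le j\le\kappa,$$
have no common zero. Let
$$R=\{(\zeta,t):\ 0<t<t_0,\ J\ne0,\ E=0,\ (a_j,y_j)\in Z\text{ for all }j,\ \varphi_0\ge0\}.$$

The set $R$ contains the $M$ curves. Over a compact interval of values of $t$, the inequality $\varphi_0\ge0$ bounds $|\zeta|$ and keeps $J$ away from zero. Hence the projection $t:R\to(0,t_0)$ is proper. Moreover,
$$\delta\le2\beta(t)\quad\text{on }R,\tag{4}$$
so we may assume that $(a_j,y_j)\in Q_j$ on $R$.

Let $Y\subset R$ be the set where the first nonzero term of $\varphi_0,\dots,\varphi_\kappa$ is positive. We may assume that the slices $Y_t$ all have the same Euler characteristic.

*Step 3: $M\le\chi(Y_t)$.* Each point of $R$ has a label $v=(v_1,\dots,v_s)$, determined by $y_j=\Psi_j(a_j,v_j)$. The label is a definable map. Denote its fibres in $R$ and $Y$ by $R^v$ and $Y^v$.

Fix $v$ with $R^v\neq\emptyset$. By Lemma 2, each $\Psi_j(\cdot,v_j)$ solves (2) and has its graph in $Z$. Let $X^v$ be the set defined by $y_j=\Psi_j(a_j,v_j)$ for all $j$, $E=0$ and $J\ne0$. Then $R^v=X^v\cap\{\varphi_0\ge0\}$.

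After the substitution $y_j=\Psi_j(a_j,v_j)$, the operators $\partial_l$ become the ordinary partial derivatives in $z$. By the implicit function theorem, $X^v$ is a curve on which $t$ is everywhere a local coordinate and $\xi$ acts as $d/dt$. In particular, $t$ is injective on each component of $X^v$.

Each of the finitely many components of $R^v$ is therefore a graph over an interval, possibly a single point. By properness this interval is closed in $(0,t_0)$.

By Taylor's formula, the sign of $\varphi_0$ on $X^v$ immediately after a given point is the sign of the first nonzero $\varphi_j$ at that point. Thus $Y^v$ is obtained from $R^v$ by deleting the last point of each component that has one. What remains of a component is one of the following:

- the empty set or a graph over $[t_1,t_2)$ with $t_1>0$, of characteristic $0$;
- a graph over $(0,t_2)$, of characteristic $-1$.

In the second case, (4) shows that $(a_j,y_j)\to(c_j^*,f(c_j^*))$ along the component as $t\to0$. The label is constant on the component, and the coordinate $v_j$ is continuous on $Q_j$ and vanishes at this limit. So the second case forces $v=0$.

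Consequently $\chi(Y^v)=0$ for all $v\ne0$, and so $\chi(Y\setminus Y^0)=0$. The $M$ curves are distinct components of $R^0$ of the second kind, so $\chi(Y^0)\le-M$. Computing $\chi(Y)$ a second time, by projecting to $(0,t_0)$, gives
$$-\chi(Y_t)=\chi(Y)=\chi(Y^0)\le-M .\tag{5}$$

*Step 4: the complexity of $Y_t$.* We measure degrees in $\zeta$ and $f(b_1),\dots,f(b_e)$, treating functions of $t$ as coefficients. Let $\theta=k(d+D)$. Each $\partial_l$ raises degrees by less than $D$. By Cramer's rule, $J$ and the $J\xi_l$ are polynomials of degree at most $\theta$. So $\eta=J\xi$ raises degrees by at most $2\theta$.

The functions $\Phi_j=J^{2j+2}\varphi_j$ satisfy
$$\Phi_0=J^2(\gamma-\alpha|\zeta|^2-\delta/\beta)-\alpha,\qquad \Phi_{j+1}=J\,\eta\Phi_j-(2j+2)\,\Phi_j\,\eta J .$$
Hence $\Phi_j$ is a polynomial of degree at most $3\theta(j+1)$.

Fix $t$. For $0\le j\le\kappa$, let $S_j\subset\mathbb R^\ell$ be defined by $E=0$, the equations of $Z$ in each block, and
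$$\Phi_0=\dots=\Phi_{j-1}=0,\qquad \Phi_j\ge0 .$$
Let $S_j'=S_j\cap\{\Phi_j=0\}$. Since $\Phi_0\ge0$ forces $J\ne0$, these are closed subsets of the compact slice $R_t$. The set $Y_t$ is the disjoint union of the $S_j\setminus S_j'$.

In each of these compact sets, replace the equations by the single condition that the sum of their squares is at most $0$. Fact 1 then applies with $\rho=eq$ and $d'=2\max\{\Delta,3\theta(\kappa+1)\}$. By (5),
$$M\le\sum_{j=0}^\kappa\bigl(\chi(S_j)-\chi(S_j')\bigr)\le2(\kappa+1)\,2^{(eq)^2/2}\bigl(C_0\ell(d'+D)\bigr)^h .$$
For a large enough absolute constant $C$, the right side is at most $B$. This contradicts $M>B$. ∎

The dependence of the family on $t$ may be arbitrarily complicated. It does not affect the estimate, because Step 4 takes place at a single value of $t$.

## 5. VCD Bounds of Straight Line Programs with Guided Pfaffian Instructions

We now pass from solutions of systems to dichotomies of a sample. The reduction by generic thresholds follows Warren (1968) and Karpinski and Macintyre (1997).

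**Theorem 1.** *Let $f_1,\dots,f_q$ be a Pfaffian chain of degree $D$ on $U\subset\mathbb R^A$, and let $\Lambda\subset U$ be compact. Let $L,n\ge1$ and $0\le K\le L$. If $K>0$, assume that $U=\mathbb R^A$. Then there is $r>0$ such that, for every guide $g$ with values in $\Lambda$,*
$$VCD\bigl(\mathcal C_{L,K}(g,r)\bigr)=O\bigl((NKq)^2+NL(A+q)\log(NqD\Delta)\bigr).\tag{6}$$
*Here $N$ is given by (1), $\Delta$ is as in Section 3, and the implied constant is absolute.*

*Proof.* Put $k_0=N+N(L+1)(\bar A+1)$. Choose $r$ so that Proposition 1 holds for the finitely many formats with
$$k\le2k_0,\qquad s+e\le NL,\qquad e\le NK,\qquad d=D+1 .\tag{7}$$
Let $B^*$ be the largest of the corresponding bounds. Since $h=O(NL(A+q))$ and $L,A\le N$, the number $\log_2B^*$ is of the order stated in (6).

Fix $m\ge1$ inputs and one shape from Lemma 1 with at most $K$ unguided Pfaffian instructions. For each dichotomy of the inputs realized by this shape, choose one parameter that realizes it. We call these parameters *witnesses*.

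*Tests.* For a fixed input $x$, the computation is a binary decision tree on $w$. Each node tests whether some quantity is positive:

- at a sign instruction, its argument;
- at a division, the square of the denominator;
- at a guided instruction in position $i$, the number $r^2-|a-g_i(x)|^2$;
- at the end, the output.

Failure at a division or at a guided instruction rejects the input. The tree has fewer than $2^{L+1}$ test nodes.

For a node $\nu$, freeze the earlier sign instructions at the values on the path to $\nu$. The tested quantity becomes an analytic function $\tau_\nu$ on the open set $O_\nu\subset\mathbb R^N$ where the earlier instructions of this frozen computation are defined.

Add one extra node, visited by every parameter, with $\tau=R_0-|w|^2$. Take $R_0$ so large that all witnesses pass this test. There are at most $m2^{L+1}$ nodes altogether.

*Thresholds.* Choose numbers $\varepsilon_\nu>0$ smaller than every positive value tested by a witness. By Sard's theorem we can also arrange that, for every set $S$ of nodes, $(\varepsilon_\nu)_{\nu\in S}$ is a regular value of $(\tau_\nu)_{\nu\in S}$ on $\bigcap_{\nu\in S}O_\nu$. The corresponding level set $\Sigma_S$ is a manifold, and it is empty if $|S|>N$.

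By Sard's theorem again, there is a nonzero linear form $\omega$ on $\mathbb R^N$ whose critical points on every $\Sigma_S$ are nondegenerate. Points of a zero-dimensional $\Sigma_S$ count as nondegenerate critical points.

*From dichotomies to critical points.* Let $w^*$ be a witness. For each node $\nu$ that it visits, impose $\tau_\nu\ge\varepsilon_\nu$ if the test succeeds and $\tau_\nu\le\varepsilon_\nu$ if it fails. The conditions at the ancestors of $\nu$ imply $w\in O_\nu$. By induction along the paths, the conditions define a closed set. This set is bounded and contains $w^*$.

Let $w^\circ$ maximize $\omega$ on this set, and let $S$ consist of the visited nodes at which equality holds at $w^\circ$. The remaining inequalities are strict near $w^\circ$. Hence $w^\circ$ is a critical point of $\omega$ on $\Sigma_S$, and $|S|\le N$.

The paths of $w^*$ can be recovered from $S$, the outcomes at the nodes of $S$, and $w^\circ$. Indeed, at any other visited node the outcome is found by comparing $\tau_\nu(w^\circ)$ with $\varepsilon_\nu$. These data therefore determine the dichotomy. There are at most
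$$(m2^{L+1}+1)^N2^N\le(m2^{L+3})^N$$
choices for $S$ and its outcomes.

*Counting critical points.* Fix $S$. For each $\nu\in S$, introduce separate unknowns for the arguments and results of the instructions before $\nu$, and for the arguments or output tested at $\nu$. Together with $w$ there are at most $k_0$ unknowns.

Each argument or output is equated to its affine form. Each result $u$ satisfies an equation of one of the types
$$u=a'a'',\qquad ua''=a',\qquad u=0,\qquad u=1,\qquad u=f_j(a).$$
Add the equations $\tau_\nu=\varepsilon_\nu$ for $\nu\in S$, and write the whole system as $G=0$. It has degree at most $2$ in the unknowns and the values of the chain.

Restrict to the open set where the executed divisions and guided instructions are defined. There the equations for the new unknowns have a triangular Jacobian in those unknowns, with nonzero diagonal. So $G=0$ defines a copy of $\Sigma_S$, and the gradients of the $G_i$ are independent on it.

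Each critical point of $\omega$ thus gives a solution of the Lagrange system
$$G=0,\qquad \nabla\omega=\sum_i\mu_i\nabla G_i .$$
This solution is nondegenerate. To see this, take a vector in the kernel of the Jacobian. Its component in the original unknowns is tangent to $\{G=0\}$ and lies in the kernel of the Hessian of $\omega$ on that manifold, so it is zero. Its component in the multipliers is then zero by independence of the gradients.

The Lagrange system has a format in (7). Each of its guided arguments lies within $r$ of a point $g_i(x)\in\Lambda$ that does not depend on the critical point. By Proposition 1, there are at most $B^*$ critical points.

*Conclusion.* If the $m$ inputs are shattered, summing over the shapes gives
$$2^m\le(2q+3)^L\,(m2^{L+3})^N\,B^* .$$
Taking logarithms and using $N\log_2m\le m/2+N\log_2(2N)$ yields (6). ∎

**Corollary 1.** *Fix a Pfaffian chain on $U$ and a point $c\in U$. For all $L,n\ge1$ there is an open ball around $c$ with the following property. When the chain is restricted to this ball, the class of all SLPs with at most $L$ non-scalar instructions has VCD*
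$$O\bigl(L^2(L+n)\log(L+n)\bigr).$$
*The implied constant depends only on $A$, $q$ and $D$.*

*Proof.* Take $\Lambda=\{c\}$, the constant guide and $K=0$. ∎

Non-constant guides allow the arguments of the operators to range over large sets.

**Corollary 2.** *Consider a shape with no sign instructions and no guided instructions. Suppose its computation is defined on $W\times X$, where $W\subset\mathbb R^N$ and $X\subset\mathbb R^n$ are compact. Then there is $r'>0$ such that the parameters in any subset of $W$ of diameter less than $r'$ define on $X$ a class of VCD*
$$O\bigl(NL(A+q)\log(NqD\Delta)\bigr).$$

*Proof.* Let $\Lambda\subset U$ be a nonempty compact set containing all arguments of Pfaffian instructions on $W\times X$. Take $r$ from Theorem 1 with $K=0$. By uniform continuity there is $r'$ such that moving the parameter by less than $r'$ moves each argument by less than $r$, for all $x\in X$.

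Given the subset, use as guide the arguments computed by one of its members, extended arbitrarily. Declaring all Pfaffian instructions guided changes no concept on $X$, so Theorem 1 applies. ∎

**Remark 1.** For fixed operators, (6) reads
$$O\bigl(K^2L^2(L+n)^2+L^2(L+n)\log(L+n)\bigr).$$
The number of constants does not appear. The same bound holds for the pseudo-dimension, which is the relevant measure in regression: treat the threshold as one more input and subtract it from the output.

## 6. A Lower Bound

The following construction combines bit extraction, as in Koiran and Sontag (1997), with a table of $b^2$ entries read by $b$ products, in the manner of Paterson and Stockmeyer (1973).

**Theorem 2.** *Let $L\ge6$ and $b=\lfloor L/6\rfloor$. The SLPs over $\{+,-,*,\mathrm{sign}\}$ with the single constant $1$ and at most $L$ non-scalar instructions shatter $b^2\max\{b,n-1\}$ points. Hence every class $\mathcal C_{L,K}(g,r)$ has VCD $\Omega(L^2(L+n))$.*

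*Proof.* Integer affine combinations use only scalar instructions. Suppose $y$ is an integer in $[0,bH)$, where $H$ is a positive integer. The instructions $\mathrm{sign}(y-lH+1)$, for $1\le l<b$, indicate whether $\lfloor y/H\rfloor\ge l$. The digit $\lfloor y/H\rfloor$, the remainder and the indicator of each value of the digit are then available as integer affine combinations.

We index points by triples $(i,j,k)$ with $0\le j,k<b$, in one of two ways:

- $0\le i<b$ and $x_1=ib^2+jb+k$, the other coordinates being zero;
- $1\le i\le n-1$, $x_1=jb+k$, and $(x_2,\dots,x_n)$ is the $i$-th unit vector.

In both cases, at most $3b$ sign instructions give all the indicators $[i=l]$, $[j=l]$ and $[k=l]$.

Given labels $\sigma(i,j,k)\in\{0,1\}$, put $W_{ij}=\sum_k\sigma(i,j,k)2^k$. With $b$ products we compute
$$y=\sum_{l=0}^{b-1}[j=l]*\Bigl(\sum_{l'}W_{l'l}\,[i=l']\Bigr)=W_{ij}.$$
For $l=b-1,\dots,0$ in turn, compute $\beta_l=\mathrm{sign}(y-2^l+1)$ and replace $y$ by $y-2^l\beta_l$. This gives the bits of $W_{ij}$ with $b$ sign instructions. Finally, $b$ more products give
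$$\sum_l[k=l]*\beta_l=\sigma(i,j,k).$$
The total is at most $6b\le L$ non-scalar instructions. ∎

## 7. Conclusions and Future Work

On a sufficiently small domain, Pfaffian operators raise the VCD of straight line programs by at most a logarithmic factor over arithmetic and sign tests alone. Up to that factor, the dimension is $L^2(L+n)$. In the general bound, the quadratic term is due only to unguided instructions.

Two questions remain. The first is to estimate the radius in Proposition 1. The second is whether the bound of Corollary 1 holds on a fixed domain for all $L$ and $n$. Our argument needs the solutions to persist while the arguments of the operators contract, and we do not know how to obtain such a deformation for a system whose solutions are far apart.
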